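# Signed Sentinels for Packing Polygons and Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Method of Sentinels detects the overlap of two objects by attaching finitely many points to each and testing whether they lie inside the other. We ask which objects can be treated exactly if, instead, each sentinel reports a number of either sign, depending continuously on its position relative to the other object, and the reports are added. We prove that non-overlap of two convex polyhedra in $\mathbb R^3$ is equivalent to finitely many $C^1$ inequalities of this kind, with sentinels at the vertices and at the trisection points of the edges. No such system exists for convex polytopes in dimension six or more. For equations the answer is complete: two convex bodies admit a finite system if and only if one is a ball, or both are planar convex hulls of finitely many discs and points. For convex polygons, the vertices and three interior points suffice.

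**Keywords:** Sentinels, packing problems, non-overlap constraints, convex bodies, analytic wave front set.

## 1 Introduction

A nonlinear programming model for packing freely rotating objects must express that two objects do not overlap. Phi-functions [3] do so through maxima and minima of expressions in the positions and angles of both objects. Separating lines [5, 9] do so at the price of additional variables. For polyhedra, the classical description uses the three kinds of contact: vertex–face, face–vertex and edge–edge [2, 6].

Birgin, Martínez, Mascarenhas and Ronconi [1] proposed a model with a simpler structure. Each object carries a finite set of *sentinels*, chosen so that in any overlap a sentinel of one object is interior to the other. Their overlap function [1, formula (12)] is a sum in which every term depends on the position of a single point. They showed that such sets exist for polygons without acute angles, that triangles have none, and that a rectangle of aspect ratio $\lambda$ needs at least $\max\{9,6+\lfloor\lambda\rfloor\}$ sentinels. They also raised the problem of three-dimensional objects. The planar theory is developed further in [7]. In haptics, points of one body are tested against a table attached to the other [8], but only as an approximation.

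The formula of [1] has two features. It is a sum of one-point terms, and those terms are nonnegative and vanish outside the objects. Here we keep the first feature and drop the second. *For which objects can non-overlap be described exactly by sums of one-point terms?* We have not found this question in the literature.

The terms can now cancel, and so they can reveal an overlap even when every sentinel is outside the other object. This removes the restriction on angles: six sentinels serve any triangle and seven serve any rectangle. It also gives an exact model for convex polyhedra in $\mathbb R^3$, provided that inequalities are used. The method nevertheless has limits, which we derive from Holmgren's uniqueness theorem.

The models are defined in Section 2 and constructed in Section 3. Section 4 contains the classification for equations and the other negative results. Section 5 says what remains open. The proofs are in the Appendix.

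## 2 Using Signed Sentinels for Packing

An *object* is a compact convex subset of $\mathbb R^n$, $n\ge2$, with nonempty interior. Given objects $K$ and $L$, we keep $L$ fixed and move $K$ by a *placement* $g(x)=Rx+t$, with $R\in SO(n)$. The placement is *overlapping* if the interiors of $gK$ and $L$ meet, and *free* otherwise. A free placement with $gK\cap L\neq\emptyset$ is a *contact*.

**Definition 1** *A sentinel sum with finite sets of sentinels $S$ (for $K$) and $T$ (for $L$) is a function*

$$\Phi(g)=\sum_{p\in S}f_p(gp)+\sum_{q\in T}h_q(g^{-1}q),\tag{1}$$

*where $f_p,h_q:\mathbb R^n\to\mathbb R$ are continuous. We call it $C^1$ if all the $f_p$ and $h_q$ are $C^1$.*

**Definition 2** *Sentinel sums $\Phi_1,\dots,\Phi_d$ form an equality model for $K$ and $L$ if the free placements are exactly the solutions of $\Phi_1=\dots=\Phi_d=0$. They form an inequality model if the free placements are exactly the solutions of $\Phi_1\le0,\dots,\Phi_d\le0$.*

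The functions in (1) may depend on both objects. In our constructions the sentinels lie in the objects. In the negative results they may be anywhere in $\mathbb R^n$.

Every open set has a *detector*, by which we mean a bounded smooth function that is positive on the set and zero elsewhere. Using detectors of the interiors of the objects, the sentinel sets of [1] give an equality model with $d=1$. Every equality model gives an inequality model. The converse is not automatic, because $\max\{0,\Phi\}$ need not be a sentinel sum.

Suppose that several objects are placed by displacements $D_1,\dots,D_m$ and that each pair has a $C^1$ inequality model $(\Phi^{ik}_j)_j$. Then

$$\sum_{i<k}\sum_j\big[\max\{0,\Phi^{ik}_j(D_k^{-1}D_i)\}\big]^2$$

is continuously differentiable and vanishes precisely on the packings. It can therefore replace the overlap term in [1, problem (16)]. Finite unions of objects are handled by collecting the models of all pairs of pieces.

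## 3 Sentinels for Polygons and Polyhedra

We start in the plane, where neither the angles nor the aspect ratio will matter.

**Theorem 1** *Any two convex polygons have a $C^1$ equality model whose sentinels are the vertices and three interior points of each polygon. With finitely many further sentinels, they have a $C^1$ equality model with two equations.*

Fix an interior point of each polygon. The segments joining it to the vertices will be called *spokes*. Overlaps missed by the vertices and by these two points have the following form.

**Lemma 1** *Let $K$ and $L$ be overlapping convex polygons such that no vertex of either is interior to the other. Let $o\in\operatorname{int}K\setminus L$ and $o'\in\operatorname{int}L\setminus K$. Then a spoke from $o$ and a spoke from $o'$ cross transversally, at a point interior to both.*

Crossings can be counted by one-point terms. For $x\notin[a,b]$, let $\theta(a,b;x)\in(-\pi,\pi)$ be the oriented angle from $a-x$ to $b-x$. If no endpoint of either of the segments $[o,a]$ and $[o',b]$ lies on the other, then

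$$\theta(o,a;o')+\theta(o',b;a)-\theta(o,a;b)-\theta(o',b;o)=2\pi\sigma,\tag{2}$$

where $\sigma=\pm1$ if the segments cross and $\sigma=0$ otherwise. This is the classical winding number formula for the parallelogram with vertices $o-o'$, $a-o'$, $a-b$, $o-b$. The angles are discontinuous at the endpoints. We repair this by multiplying (2) by $|a-b|^2$, and two more interior points restore the form (1).

In space we use inequalities.

**Theorem 2** *Any two convex polyhedra $K,L\subset\mathbb R^3$ have a $C^1$ inequality model in which $T$ consists of the vertices of $L$, and $S$ consists of the vertices of $K$ and the trisection points of its edges.*

The difficulty is to tell on which side of an edge of $L$ an edge of $K$ passes. Project along the edge of $L$, so that it becomes the origin of a plane. Four equally spaced points on the other edge become points $(X_j,Y_j)$ of a line $Y=mX+c$, with $X_{j+1}-X_j=h$. On that line $Y^3/X$ is a quadratic polynomial in $X$ plus $c^3/X$. Hence

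$$\frac{Y_0^3}{X_0}-3\frac{Y_1^3}{X_1}+3\frac{Y_2^3}{X_2}-\frac{Y_3^3}{X_3}=\frac{6c^3h^3}{X_0X_1X_2X_3},\tag{3}$$

and a sum of one-point terms reveals the sign of $c$.

The next lemma lets us switch this test off where it does not apply. Given $\kappa>0$, put

$$\Gamma=\{(X,Y):|Y|\le-\kappa X\},\qquad \Gamma'=\{(X,Y):|Y|<-2\kappa X\},\qquad \omega(z)=\operatorname{dist}(z,\Gamma)^2.$$

The function $\omega$ is $C^1$ because $\Gamma$ is convex.

**Lemma 2** *Let $I$ be a set of four consecutive integers containing $0$ and $1$. There are $f\in C^1(\mathbb R^2)$, numbers $e_j$ and a constant $C\ge1$ such that $\Psi(x,y)=\sum_{j\in I}e_jf(x+j(y-x))$ has the following properties.*

1. *$|\Psi(x,y)|\le C(|x|^2+|y|^2)$ for all $x,y$. Moreover, $|z|^2\le C\omega(z)$ for $z\notin\Gamma'$.*
2. *Let $x\in\Gamma'$ and $y\in-\Gamma'$. If the line $xy$ cuts the $Y$ axis at height $c$ and is at distance $\delta$ from the origin, then $\Psi(x,y)$ has the sign of $c$ and $|\Psi(x,y)|\le C\delta^2$.*
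3. *For all other $x,y$ we have $|\Psi(x,y)|\le C(\omega(x)+\omega(-y))$.*

## 4 Limits of the Method

The inequalities in Theorem 2 cannot be replaced by equations. In fact, all pairs of objects with an equality model can be listed.

**Theorem 3** *Two objects in $\mathbb R^n$ have an equality model if and only if*

1. *one of them is a ball, or*
2. *$n=2$ and each is the convex hull of finitely many discs and points.*

*In both cases there is a $C^1$ model with at most two equations.*

The main step shows that an equality model forces each contact to occur on one of finitely many inscribed balls. From now on, balls of radius zero are allowed.

**Lemma 3** *If $K$ and $L$ have an equality model, then there are finite unions of closed balls $K_0\subset K$ and $L_0\subset L$ such that, for every contact $g$, the set $gK\cap L$ meets $gK_0\cup L_0$.*

The same tools show that the number of sentinels in the first part of Theorem 1 is within three of the minimum for each polygon, and that two equations are in general necessary.

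**Theorem 4** *In an equality model for two convex polygons, every vertex is a sentinel. If both polygons have an acute angle, the model has at least two equations.*

Together with [1, Theorem 1], this says that two copies of a convex polygon admit a single equation exactly when the polygon has no acute angle. Finally, inequalities also fail when the dimension is large.

**Theorem 5** *If $n\ge6$, no two $n$-dimensional convex polytopes in $\mathbb R^n$ have an inequality model.*

The idea behind these results is mechanical. Identify the tangent vectors at a placement $g$ with the infinitesimal displacements $V$, through the curves $\exp(sV)g$. The *force* $u$ applied at the point $y$ is the covector

$$\xi_{y,u}(V)=\langle V(y),u\rangle .$$

Two nonzero forces are equal exactly when they have the same vector $u$ and the same *line of action* $y+\mathbb Ru$. The differential of a smooth term of (1) is a force applied at its sentinel. The normal to the set of free placements, in contrast, is a force applied at the point of contact.

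To compare the two when the terms are merely continuous, we use the analytic wave front set $WF(v)$ of a distribution $v$ on a real analytic manifold. It is a set of nonzero covectors with the following properties.

* **(W1)** It is local, $WF(v+w)\subset WF(v)\cup WF(w)$, and differential operators with analytic coefficients do not enlarge it. It has no covector at a point if and only if $v$ is analytic near that point [4, Section 8.4].
* **(W2)** If $\pi$ is an analytic submersion, then $WF(v\circ\pi)=\pi^*WF(v)$. This follows from [4, Theorem 8.5.1], applied to $\pi$ and to its local sections.
* **(W3)** Let $\varphi$ be real analytic with $d\varphi(x)\ne0$. If $x\in\operatorname{supp}v$ is a local maximum point of $\varphi$ on $\operatorname{supp}v$, then $d\varphi(x)\in WF(v)$. This is the microlocal form of Holmgren's theorem [4, Theorem 8.5.6].

The maps $g\mapsto gp$ and $g\mapsto g^{-1}q$ are submersions, and they pull covectors back to the forces applied at $gp$ and at $q$, respectively. Therefore, for every sentinel sum,

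$$\text{each covector of }WF(\Phi)\text{ at }g\text{ is a force whose line of action meets }gS\cup T.\tag{4}$$

## 5 Conclusions

Signed terms give exact models, with finitely many sentinels, for all convex polygons and all convex polyhedra in $\mathbb R^3$. For equations we have determined all admissible pairs of convex bodies in every dimension.

For inequalities the answer is incomplete. We have not settled polytopes in dimensions four and five, nor curved bodies such as ellipsoids. The number of inequalities in Theorem 2 comes from a compactness argument and depends on the shapes. We have made no numerical experiments and do not claim that these models are faster than those of [3, 5, 9].

## 6 Appendix: Proofs of Sections 3 and 4

The proofs follow the order of the statements. No lemma depends on a theorem.

**Proof of Theorem 1.** Choose discs of radius $\rho>0$ contained in $K$ and $L$, with centers $o$ and $o'$. In the interior of the first choose $o_1,o_2$ not collinear with $o$. Choose $o_1',o_2'$ likewise in the second.

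Call $g$ *clear* if no vertex of $gK$ or $L$ is interior to the other polygon, $\operatorname{dist}(go,L)\ge\rho$ and $\operatorname{dist}(o',gK)\ge\rho$. Free placements are clear. There is a sum of detectors $\Phi_0\ge0$ that vanishes exactly on the clear placements.

Fix vertices $p$ of $K$ and $q$ of $L$. Write $p=\lambda_0o+\lambda_1o_1+\lambda_2o_2$ with $\sum\lambda_i=1$. Give the points of $A=\{p,o_1,o_2\}$ the weights $c_p=1$ and $c_{o_i}=-\lambda_i$. Define $\mu_i$, $B=\{q,o_1',o_2'\}$ and the weights $c_b'$ in the same way. There are constants $\alpha,\beta$ such that, for all $x$,

$$\sum_{a\in A}c_a|a-x|^2=\lambda_0|o-x|^2+\alpha,\qquad\sum_{b\in B}c'_b|b-x|^2=\mu_0|o'-x|^2+\beta.\tag{5}$$

Define

$$F(x)=\sum_a c_a|a-x|^2\theta(o,a;x),\qquad F_0(x)=\sum_a c_a(\mu_0|a-x|^2+\beta)\,\theta(o,a;x),$$

$$H(x)=\sum_b c'_b|b-x|^2\theta(o',b;x),\qquad H_0(x)=\sum_b c'_b(\lambda_0|b-x|^2+\alpha)\,\theta(o',b;x),$$

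where a term of $F$ or $H$ is taken to be zero when its squared distance is zero. Put

$$\Phi_{pq}(g)=F_0(g^{-1}o')+\sum_a c_aH(ga)-\sum_b c_b'F(g^{-1}b)-H_0(go).$$

We first make this a $C^1$ sentinel sum without changing it at clear placements. At such placements $F_0$ is evaluated only at distance at least $\rho$ from $K$, so it can be cut off smoothly near $K$. The function $F$ is evaluated only outside $\operatorname{int}K$. Its terms with $a=o_i$ are smooth off a compact subset of $\operatorname{int}K$, and can be cut off there.

Multiply the remaining term of $F$ by a smooth function on $\mathbb R^2\setminus\{p\}$ that equals $1$ outside $\operatorname{int}K$, vanishes near $[o,p)$, and near $p$ depends only on the direction of $x-p$. The product is $O(|x-p|^2)$ with gradient $O(|x-p|)$, so it is $C^1$. Treat $H$ and $H_0$ in the same way.

Let $g$ be clear. An endpoint of one of the segments $[go,ga]$ and $[o',b]$ can lie on the other only if $(a,b)=(p,q)$ and $gp=q$. Multiply (2) for these segments by $c_ac_b'|ga-b|^2$, which is zero in the exceptional case, and add over $a$ and $b$. By (5), the left sides add up to $\Phi_{pq}(g)$. The segments $[go,go_i]$ and $[o',o_i']$ miss the other polygon, so only one right side can be nonzero. Thus

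$$\Phi_{pq}(g)=\begin{cases}\pm2\pi|gp-q|^2\ne0&\text{if }[go,gp]\text{ and }[o',q]\text{ cross at an interior point of both,}\\0&\text{otherwise.}\end{cases}$$

Such a crossing implies overlap, and Lemma 1 gives the converse for clear placements. Hence $\Phi_0$ and the $\Phi_{pq}$ form an equality model.

For the second statement we add closely spaced boundary sentinels, as in [1]. Choose $\varepsilon>0$ so that, outside the open discs of radius $\rho$, different spokes of the same polygon are at least $\varepsilon$ apart. Let $k$ be the total number of sides of $K$ and $L$. Mark finitely many boundary points so that every open subsegment of length $\varepsilon/k$ of a side contains a mark. Take as new sentinels the marks and the midpoints of pairs of marks of the same polygon. For each of them, add to $\Phi_0$ a detector of the interior of the other polygon.

Suppose that $g$ is overlapping and $\Phi_0(g)=0$. We claim that $P=gK\cap L$ has diameter less than $\varepsilon$. Otherwise, each of the two boundary chains joining a diametral pair of vertices of $P$ contains a side of length at least $\varepsilon/k$. If the relative interior of one of these two sides lies in the interior of $gK$ or of $L$, a mark is detected. If not, both sides lie in $\partial(gK)\cap\partial L$. Each then has a mark of $gK$ in its relative interior, and the midpoint of these marks is interior to $P$ and is detected. This proves the claim.

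Consequently at most one spoke of each polygon meets the other polygon, and exactly one $\Phi_{pq}(g)$ is nonzero. So $\Phi_0$ and $\sum_{p,q}\Phi_{pq}$ form an equality model. •

**Proof of Lemma 1.** Shrink $K$ about $o$ and $L$ about $o'$ by the same factor $t$, the least one for which they still meet. Then $0<t<1$, and the shrunken polygons touch without overlapping. Their intersection contains a vertex of one of them. So, exchanging the names if necessary, a spoke $[o,p]$ meets $\operatorname{int}L$.

Let $\gamma(x)$ be the least $s\ge0$ with $x\in o'+s(L-o')$. This function is convex, and it is affine between consecutive rays from $o'$ through the vertices of $L$. On $[o,p]$ it is at least $1$ at both ends, and its minimum is less than $1$. Let $x$ be an endpoint of the set of minimizers. Then $x$ is interior to $[o,p]$ and $\gamma$ is not affine near $x$. Since $x\ne o'$ and $\gamma(x)<1$, the point $x$ is interior to a spoke $[o',q]$.

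An endpoint of one of these spokes can lie on the other only if it is a common vertex $p=q$. Hence they cannot share a segment, and the crossing is transversal. •

**Proof of Theorem 2.** We use the difference body $D(g)=L-gK$, as in [6] and in the dual approach of [1]. The placement $g$ is overlapping if and only if $0\in\operatorname{int}D(g)$. The three parts into which $S$ divides an edge of $K$ will be called *links*. We first construct a model near an arbitrary placement $g_0$, with rotation $R_0$.

*Choice of a neighborhood.* Take a unit vector $u$ and $r>0$ with $-ru\in\operatorname{int}D(g_0)$, and put $u_0=R_0^{-1}u$. Let $U_j$ be the open cone of nonzero vectors that make an angle less than $j\eta$ with $u$. Choose $\eta\in(0,\pi/8)$ and a neighborhood $\mathcal N$ of $g_0$ so that $-rv\in\operatorname{int}D(g)$ for all $g\in\mathcal N$ and all unit $v\in U_4$. By convexity,

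$$g\in\mathcal N\ \text{ and }\ D(g)\cap U_4\ne\emptyset\quad\Longrightarrow\quad g\text{ is overlapping}.\tag{6}$$

Let $\kappa=\cot\eta$. For an edge $E'$ of $L$ not parallel to $u$, let $\pi:\mathbb R^3\to\mathbb R^2$ be the orthogonal projection along $E'$. We use orthonormal coordinates in which $E'$ goes to the origin and $u$ points along the negative $Y$ axis. For a link $E$ not parallel to $u_0$, define $\pi'$ in the same way from $E$ and $u_0$. Shrink $\mathcal N$ so that the rotation $R$ of each $g\in\mathcal N$ satisfies two conditions:

* (a) $RR_0^{-1}$ turns every vector by less than $\eta$.
* (b) The linear part of each $\pi'$ sends $R^{-1}u$ to a point with $|Y|>2\kappa|X|$.

*The tests.* For $p\in S$, let $A_p(g)$ be a detector of $L-U_2$, evaluated at $gp$. It is positive exactly when $L-gp$ meets $U_2$. For $q\in T$, let $B_q(g)$ be a detector of $K+R_0^{-1}U_3$, evaluated at $g^{-1}q$. It is positive exactly when $q-gK$ meets $RR_0^{-1}U_3$. By (a), this cone contains $U_2$ and is contained in $U_4$.

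Next take a link $E=[p,p']$ and an edge $E'=[q,q']$ as above, with the endpoints in every possible order. Choose $I$ so that the points $p+j(p'-p)$, $j\in I$, are the four sentinels on the edge containing $E$. Put

$$x=\pi(gp),\qquad y=\pi(gp'),\qquad z=\pi'(g^{-1}q),\qquad z'=\pi'(g^{-1}q'),$$

$$G(g)=\Psi(x,y)-C^2\big[\omega(x)+\omega(-y)+\omega(z)+\omega(-z')\big],$$

with $\Psi$ and $C$ from Lemma 2. Since $\pi\circ g$ is affine, $G$ is a $C^1$ sentinel sum with sentinels in $S$ and $T$.

*A positive test implies overlap in $\mathcal N$.* For $A_p$ and $B_q$ this follows from (6). Suppose $G(g)>0$. By item 3 of Lemma 2, $x\in\Gamma'$ and $y\in-\Gamma'$. By item 2, $c>0$ and $\Psi(x,y)\le C\delta^2$. Here $\delta$ is the distance between the lines of $gE$ and $E'$, so $\delta\le|z|$ and $\delta\le|z'|$. By item 1, $G(g)>0$ now forces $z\in\Gamma'$ and $z'\in-\Gamma'$.

Let $P$ and $P'$ be the planes parallel to $u$ through $gE$ and $E'$, respectively. The points $gp,gp'$ are strictly on opposite sides of $P'$. By (b), the points $q,q'$ are strictly on opposite sides of $P$. The points $a=gE\cap P'$ and $b=E'\cap P$ lie on the line $P\cap P'$, so $b-a=\lambda u$ for some $\lambda$. Since $\pi(a)=(0,c)$ with $c>0$, we have $\lambda>0$. Thus (6) applies.

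*Overlap in $\mathcal N$ implies a positive test.* Suppose that $g$ is overlapping and that all $A_p(g)$ and $B_q(g)$ vanish. Then none of the sets $L-gp$ and $q-gK$ meets $U_2$. Take $\lambda>0$ with $\lambda u\in\partial D(g)$. The polyhedra $L$ and $gK+\lambda u$ touch without overlapping.

Consider a vertex of their intersection, and the smallest face of each polyhedron containing it. These two faces lie in a separating plane and have no common direction. Neither is a vertex, since $\lambda u$ belongs to no set $L-gp$ or $q-gK$. Hence they are nonparallel edges, and $\lambda u$ lies in a parallelogram $\Pi=E'-gE$, where $E'=[q,q']$ is an edge and $E=[p,p']$ is a link.

The four sides of $\Pi$ miss $U_2$. The plane of $\Pi$ does not contain $0$, for otherwise the ray through $u$ would leave $\Pi$ through a side. So $\Pi$ generates a solid pointed cone whose boundary misses $U_2$. This cone meets the connected set $U_2$, and therefore contains it. In particular, $u$ is not parallel to $E'$ and $Ru_0\in U_1$ is not parallel to $gE$. Thus $\pi$ and $\pi'$ are defined.

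The plane spanned by the side $E'-gp$ supports the cone, so it misses $U_2$. Project along $E'$. The image of this plane is the line through $0$ and $x\neq0$. The image of $U_2$ contains every direction at an angle less than $\eta$ from the negative $Y$ axis. Hence $x\in\Gamma\cup-\Gamma$, and the same holds for $y\ne0$. Since $\lambda u\in\Pi$, the segment $[x,y]$ meets the positive $Y$ axis. For a suitable order of $p,p'$ we obtain $x\in\Gamma$, $y\in-\Gamma$ and $c>0$.

The open cone of half-angle $\eta$ about $Ru_0$ is contained in $U_2$. The same argument, with projection along $gE$, gives $z\in\Gamma$ and $z'\in-\Gamma$ for a suitable order of $q,q'$. Therefore $G(g)=\Psi(x,y)>0$.

*From local to global.* Choose $\varepsilon>0$ so that $g\in\mathcal N$ whenever $|gp-g_0p|<2\varepsilon$ for all vertices $p$ of $K$. Summing over these vertices, put

$$\chi(g)=\sum_p\big[\max\{0,|gp-g_0p|-\varepsilon\}\big]^2 .$$

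This $C^1$ sentinel sum vanishes near $g_0$ and is at least $\varepsilon^2$ outside $\mathcal N$. By item 1 of Lemma 2, every test is at most a constant times $1+\chi$. Subtract a large multiple of $\chi$ from each test. The new tests are positive only at overlapping placements, and near $g_0$ they still detect every overlap. Finitely many such neighborhoods cover the compact set $\{g:gK\cap L\ne\emptyset\}$, and their tests form the model. •

**Proof of Lemma 2.** Let $f$ be positively homogeneous of degree two, smooth off the origin, and equal to $Y^3/X$ on $\Gamma'\cup-\Gamma'$. Its gradient is globally Lipschitz. Item 1 follows from homogeneity, for any fixed $e_j$.

Let $x\in\Gamma'$ and $y\in-\Gamma'$, and write $(X_j,Y_j)=x+j(y-x)$. Since $\Gamma'$ is a convex cone, this point is in $\Gamma'$ for $j\le0$ and in $-\Gamma'$ for $j\ge1$. So the sign of $\prod_{j\in I}X_j$ depends only on $I$. By (3), one of the choices $(e_j)=\pm(1,-3,3,-1)$ gives

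$$\Psi(x,y)=\frac{6c^3h^3}{\prod_{j\in I}|X_j|},\qquad h=X_1-X_0>0 .$$

We have $|c|=|Y_0X_1-Y_1X_0|/h\le4\kappa|X_0X_1|/h$, and $|X_j|\ge h$ for $j\ne0,1$. Hence $|\Psi|\le24\kappa c^2$. The slope of the line is at most $2\kappa$ in absolute value, so $c^2\le(1+4\kappa^2)\delta^2$. This proves item 2.

Fix $y\in-\Gamma'$. By item 2, $\Psi(x,y)=O(|x|^2)$ on the open sector $\Gamma'$, so $\Psi(\cdot,y)$ and its gradient vanish at $0$. That gradient has a Lipschitz constant independent of $y$. Hence $|\Psi(x,y)|\le C|x|^2$ for all $x$, after increasing $C$. Likewise $|\Psi(x,y)|\le C|y|^2$ for $x\in\Gamma'$ and all $y$. These two bounds and item 1 give item 3, after increasing $C$ again. •

**Proof of Theorem 3.** *Sufficiency.* If $K$ is a ball with center $p$ and radius $r$, evaluate at $gp$ a detector of $\{x:\operatorname{dist}(x,L)<r\}$.

In case 2, the boundary of $K$ consists of finitely many segments and arcs of the given discs. Inscribe in $K$ a convex polygon $P$ having the ends of these pieces among its vertices. Then $K$ is the union of $P$ and the discs. Construct $P'$ from $L$ in the same way. The objects overlap if and only if $P$ and $P'$ overlap, or a disc of one object overlaps the other object. Take the two equations of Theorem 1 for $P$ and $P'$, and add the tests for the discs to the nonnegative sum $\Phi_0$.

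*Necessity.* Suppose that there is an equality model and that neither object is a ball. Take $K_0,L_0$ from Lemma 3, and discard repeated balls and balls contained in others. Let the balls of $K_0$ have centers $p_i$ and radii $r_i$, and put $l_i(u)=\langle p_i,u\rangle+r_i$. A ball meets a supporting hyperplane of $K$ in at most one point. Different balls do so at different points, because they are not nested.

First, $\partial K\not\subset K_0$. Otherwise every exposed face of $K$ would be finite, hence a single point lying in exactly one ball. The outer unit normals at which the various balls touch would partition the sphere into finitely many closed sets. By connectedness, one ball would touch every supporting hyperplane and would equal $K$. Likewise $\partial L\not\subset L_0$.

Second, $K=\operatorname{conv}K_0$. Otherwise $K$ has an exposed point $x\notin K_0$, since a convex body is the closed convex hull of its exposed points (Straszewicz's theorem, see [10, Section 1.4]). Place $x$ at a point $y\in\partial L\setminus L_0$, so that the hyperplane exposing $x$ supports $L$ from the other side. Then $gK\cap L=\{y\}$, contradicting Lemma 3. Likewise $L=\operatorname{conv}L_0$. This completes the case $n=2$.

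Let $n\ge3$. We show that some exposed face of $K$ is a nondegenerate segment. Remove from the unit sphere the points lying on two different hyperplanes of the form $\{l_i=l_j\}$. The removed set is a finite union of spheres and points of codimension at least two, so the remainder is connected and dense. If the maximum of the $l_i$ were attained by only one index at each remaining point, that index would be constant and $K$ would be a ball.

Thus at some remaining point $u$ at least two indices attain the maximum, and all pairs of these indices define the same hyperplane. The corresponding vectors $(p_i-p_j,r_i-r_j)$ are proportional. The distinct points $p_i+r_iu$ are therefore collinear, and their convex hull is the face exposed by $u$.

This segment contains only finitely many points of $K_0$, and $L$ has a similar face. Place the two segments in a common supporting hyperplane, with the objects on opposite sides, so that they cross at a single point outside $gK_0\cup L_0$. This contradicts Lemma 3. •

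**Proof of Lemma 3.** For each $p\in S\cap K$ take the largest ball with center $p$ contained in $K$. For each $p\in S\setminus K$ take the point of $K$ nearest to $p$. Let $K_0$ be the union of these sets, and define $L_0$ from $T$ in the same way.

The set $Z=\{g:gK\cap L\ne\emptyset\}$ is the closure of the set of overlapping placements. So it is the union of the supports of the $\Phi_i$, and its boundary is the set of contacts. Call a contact *accessible* if it is a local maximum point on $Z$ of an analytic function $\varphi$ with $d\varphi\neq0$. Accessible contacts are dense among contacts: in a chart, take the points of $Z$ nearest to nearby points outside $Z$. The conclusion of the lemma is preserved under limits, so we only consider an accessible contact. Moving $K$ and $S$, we may assume that it is the identity. Let $\xi$ be $d\varphi$ there, and let $y\in K\cap L$.

*The covector $\xi$ is a force applied at $y$.* Let $a\in\operatorname{int}L$, $b\in K$ and $V(y)=a-b$. For small $s>0$, the displacement $\exp(sV)$ carries $y+s(b-y)\in K$ to $y+s(a-y)+O(s^2)\in L$. Hence $\xi(V)\le0$. We may add to $V$ any infinitesimal displacement that vanishes at $y$, so $\xi$ annihilates all of these.

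Therefore $\xi=\xi_{y,u}$ for some $u\ne0$, which we normalize to length one, and $\langle a-b,u\rangle\le0$ for all such $a,b$. The function $\langle x-y,u\rangle$ is thus nonnegative on $K$ and nonpositive on $L$. Put $\ell=y+\mathbb Ru$, and suppose that $y\notin K_0\cup L_0$.

*The objects can be withdrawn by rotations about the sentinels on $\ell$.* Let $p=y+\tau u\in S\cap\ell$, and put

$$\mu=\max_{|v|=1}\ \min_{x\in K}\ \langle x-p,v\rangle .$$

If $p\notin K$, then $\mu=\operatorname{dist}(p,K)$. If $p\in K$, then $-\mu$ is the radius of the ball chosen at $p$. Taking $v=u$ gives $\mu\ge-\tau$. In either case equality would put $y$ in $K_0$, so $\mu>-\tau$.

A rotation $\beta_p$ about $p$ that turns a maximizing $v$ into $u$ makes $\langle x-y,u\rangle$ strictly positive on $\beta_pK$. After a small change of the rotation, we also have $\beta_pp'\notin\ell$ for all $p'\in S\setminus\{p\}$. Likewise, for each $q\in T\cap\ell$ there is a rotation $\alpha_q$ about $q$ such that $\langle x-y,u\rangle$ is strictly negative on $\alpha_qL$, and $\alpha_qq'\notin\ell$ for all $q'\in T\setminus\{q\}$.

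*The sentinels on $\ell$ can be eliminated.* Let $\Phi$ be one of the $\Phi_i$ whose support contains the identity. With $p$ ranging over $S\cap\ell$ and $q$ over $T\cap\ell$, define

$$\widetilde\Phi(g)=\Phi(g)-\sum_p\Phi(g\beta_p)-\sum_q\Phi(\alpha_q^{-1}g)+\sum_{p,q}\Phi(\alpha_q^{-1}g\beta_p).$$

Each of the pairs $(\beta_pK,L)$, $(K,\alpha_qL)$ and $(\beta_pK,\alpha_qL)$ consists of disjoint compact sets. Hence $\widetilde\Phi=\Phi$ near the identity.

Expanding by (1) shows that $\widetilde\Phi$ is a sentinel sum. Its terms of the first kind are $\pm f_{p'}(\alpha^{-1}g\beta p')$, with sentinel $\beta p'$. Here $\alpha$ is the identity or some $\alpha_q$, and $\beta$ is the identity or some $\beta_p$. The point $\beta p'$ lies on $\ell$ only if $p'\in\ell$ and $\beta$ is the identity or $\beta_{p'}$. For each $\alpha$, these two terms cancel. The terms of the second kind with sentinels on $\ell$ cancel in the same way.

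So $\widetilde\Phi$ has no sentinel on $\ell$, and (4) gives $\xi\notin WF(\Phi)$. Since $\operatorname{supp}\Phi\subset Z$, this contradicts (W3). •

**Proof of Theorem 4.** As above, $Z$ is the union of the supports of the $\Phi_i$. Suppose that a vertex $p$ of $K$ is not in $S$. Place it at a relative interior point $y$ of a side of $L$ with outer normal $u$, so that $gK$ touches the line of that side only at $y$, from outside. Choose $y$ so that $y+\mathbb Ru$ misses $T$, and then rotate $gK$ slightly about $y$ so that this line also misses $gS$. The function $g\mapsto\langle gp-y,u\rangle$ has a local maximum on $Z$ at this placement, with differential $\xi_{y,u}$. Now (W3) contradicts (4).

Suppose next that $K$ and $L$ have acute angles $a$ and $b$, and that a single sum $\Phi$ is an equality model. Use complex coordinates with both acute vertices at $0$. Arrange that, near $0$, the sets $-K$ and $L$ are the sectors with arguments in $[0,a]$ and $[0,b]$. Write $g(x)=e^{i\vartheta}x+t$.

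Fix $\varepsilon>0$ with $a+b+2\varepsilon<\pi$, and let $J=[-a-2\varepsilon,\,b+2\varepsilon]$. For $\vartheta$ in a neighborhood of $J$, the polygon $L-e^{i\vartheta}K$ is contained in the sector

$$\min\{0,\vartheta\}\le\arg t\le\max\{b,\vartheta+a\}\tag{7}$$

and agrees with it near $0$. The opening of this sector is less than $\pi$. The placement is overlapping exactly when $t$ is interior to that polygon.

Let $V_1$ and $V_2$ be the commuting vector fields with flows $(\vartheta+s,t)$ and $(\vartheta+s,e^{is}t)$. The first annihilates functions of $g(0)$, and the second annihilates functions of $g^{-1}(0)$. So, by (W1) and (W2), the wave front set of the distribution $V_1V_2\Phi$ consists of forces through sentinels other than the two acute vertices.

Given $\vartheta\in J$, choose $u$ having negative inner product with every nonzero vector of the sector (7). We can do so with the line $\mathbb Ru$ missing all those other sentinels at the placement $(\vartheta,0)$. The function $\langle t,u\rangle$ has a local maximum on $Z$ at this placement. By (W3), $(\vartheta,0)\notin\operatorname{supp}V_1V_2\Phi$. Thus $V_1V_2\Phi=0$ in a neighborhood of $J\times\{0\}$.

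Write $t=re^{i\phi}$ and $\psi=\phi-\vartheta$, so that $V_1=-\partial_\psi$ and $V_2=\partial_\phi$. For small $r>0$ we have $\partial_\phi\partial_\psi\Phi=0$ near the rectangle $-\varepsilon\le\phi\le b+\varepsilon$, $-\varepsilon\le\psi\le a+\varepsilon$. By mollification and continuity, for each small $r$,

$$\Phi(b+\varepsilon,-\varepsilon)+\Phi(-\varepsilon,a+\varepsilon)=\Phi(-\varepsilon,-\varepsilon)+\Phi(b+\varepsilon,a+\varepsilon),$$

where the arguments are $(\phi,\psi)$. By (7), the two placements on the right are free and the two on the left are overlapping. Hence $\Phi$ takes both signs on the set of overlapping placements. That set is connected, being the image of $SO(2)\times\operatorname{int}K\times\operatorname{int}L$ under $(R,x,y)\mapsto(R,y-Rx)$. So $\Phi$ vanishes at an overlapping placement, a contradiction. •

**Proof of Theorem 5.** Suppose that $\Phi_1,\dots,\Phi_d$ is an inequality model. Adding zero terms, assume that $S$ and $T$ are nonempty. Choose two-dimensional faces $F$ of $K$ and $F'$ of $L$. Consider the placements $g(z)=R(z-x)+y$, with $x$ and $y$ in the relative interiors of $F$ and $F'$, that satisfy two conditions:

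* The directions of $gF$ and $F'$ span a four-dimensional space. We call its orthogonal complement $N$.
* Some $\nu\in N$ exposes the face $F'$ of $L$, while $-\nu$ exposes the face $gF$ of $gK$.

The corresponding triples $(x,R,y)$ form a nonempty set. It is open because $N$ varies continuously, and the vectors exposing a face form an open subset of the space orthogonal to that face. Locally, these triples parametrize an analytic submanifold $\Lambda$ of contacts. Its tangent vectors are the $V$ with $V(y)\perp N$, so its conormal vectors are the forces $\xi_{y,v}$ with $v\in N$. Note that $\dim N=n-4\ge2$.

*General position.* After shrinking $\Lambda$, we may assume the following at each of its points.

* (a) For any two sentinels, at positions $a$ and $b$, the projections of $a-y$ and $b-y$ on $N^\perp$ are linearly independent.
* (b) Three sentinels are collinear only if they belong to the same object.

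Indeed, each failure is described by polynomial equations on the connected manifold $\operatorname{aff}F\times SO(n)\times\operatorname{aff}F'$. For (a) we use the inner products of $a-y$ and $b-y$ with bases of the directions of $gF$ and $F'$. It suffices to find, for each condition, one triple at which it holds.

For $p,p'\in S$, take $x$ off the line $pp'$, and rotate the span of $p-x$ and $p'-x$ onto the direction plane of $F'$. For $p\in S$ and $q\in T$, take $y$ so that $q-y$ has a nonzero projection on that plane. Then take $x\ne p$ and rotate $p-x$ to an independent vector of the plane. For (b) with $p,p'\in S$ and $q\in T$, take $x$ off the line $pp'$ and rotate the image of that line about $y$ until it misses $q$. The remaining cases are symmetric.

All the $\Phi_i$ are nonpositive on $\Lambda$. Shrinking $\Lambda$ once for each $i$, we may also assume that each $\Phi_i$ is either negative throughout $\Lambda$ or identically zero there. Fix $g\in\Lambda$.

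*A sentinel sum $\Phi$ that vanishes on $\Lambda$ is analytic near $g$.* Let $W_a$ be the space of forces applied at the sentinel $a$. Restriction of covectors to $\Lambda$ is injective on $W_a+W_b$ for any two sentinels. To see this, suppose that $\xi_{a,u}+\xi_{b,w}=\xi_{y,v}$ with $v\in N$. Then

$$u+w=v,\qquad(a-y)\wedge u+(b-y)\wedge w=0 .$$

The second equation puts $u$ and $w$, and hence $v$, in the span of $a-y$ and $b-y$. By (a), $v=0$.

Let $\xi\in W_a$ be nonzero. Let $A$ be the set of sentinels on its line of action, and let $\Phi_A$ be the sum of their terms. We can write $\Phi_A=\psi\circ\pi_A$, with $\psi$ continuous, as follows. If $A=\{a\}$, then $\pi_A$ is the argument of that term in (1). Otherwise $\pi_A$ consists of the arguments of two members $a,b\in A$. By (b), these determine the arguments of all the other members.

In the latter case, $\pi_A$ takes values in a hypersurface of $\mathbb R^{2n}$. For $(z,z')=(gp,gp')$ it is $|z-z'|=|p-p'|$, and similarly for two members of $T$. For $(z,z')=(gp,g^{-1}q)$ it is $|z-q|=|z'-p|>0$. The pulled-back covectors form $W_a+W_b$, which has dimension $2n-1$. Thus in every case $\pi_A$ is an analytic submersion. By the injectivity above, so is $\pi_A|_\Lambda$.

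For a sentinel $c\notin A$ we have $\xi\notin W_c$. By injectivity on $W_a+W_c$, the covector $\xi|_\Lambda$ is not the restriction of an element of $W_c$. Since $\Phi|_\Lambda=0$, properties (W1) and (W2) give $\xi|_\Lambda\notin WF(\Phi_A|_\Lambda)$. Applying (W2) to $\pi_A|_\Lambda$ and then to $\pi_A$ gives $\xi\notin WF(\Phi_A)$. Hence $\xi\notin WF(\Phi)$. By (4) and (W1), $\Phi$ is analytic near $g$.

*Analytic inequalities cannot describe the corner.* Translate $gK$ by $\delta\in N$, and regard the $\Phi_i$ as functions of $\delta$. The closed cone generated by $L-gK$ contains $N^\perp$. Its intersection $Q$ with $N$ has nonempty interior in $N$, and $\langle\nu,\delta\rangle<0$ on $Q\setminus\{0\}$. Translations by $\delta\notin Q$ are free. If $\delta$ is interior to $Q$, the translation by $s\delta$ is overlapping for all small $s>0$.

Disregard the $\Phi_i$ that are negative at $\delta=0$ or identically zero near it. The others are analytic near $0$. Let $P_i$ be their lowest nonzero homogeneous Taylor terms. Then $P_i\le0$ outside $Q$.

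The complement of $Q\cup-Q$ in $N$ is open. It is nonempty, because $\dim N\ge2$ and it contains the nonzero vectors orthogonal to $\nu$. A polynomial $P_i$ of odd degree would vanish on this set, which is impossible. So every $P_i$ is even, and hence nonpositive on all of $N$.

Choose $\delta$ interior to $Q$ with all $P_i(\delta)\ne0$. For small $s>0$, the translation by $s\delta$ is overlapping and satisfies all the inequalities, a contradiction. •
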